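\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\pr}{\mathsf{P}}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\Ps}{P_{\rm suc}}

\begin{document}

\title{A Counting Proof of Density Evolution for Learning Semantic Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liao, Chang and Hong model the emergence of skills in large language models by
iterative learning on a random skill-text bipartite graph, and obtain a scaling
law from density evolution. We give a short, self-contained proof of that law.
Number the skills downward as they are learned, give each edge the number of its
skill, and redraw the number on the one edge through which each skill was
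learned. A direct count shows that the numbers on the edges are then independent
and uniform. Every iteration of training becomes an exact equation between two
sums of independent random variables, and comparing their means gives the
density evolution recursion. One Chernoff bound controls all the iterations at
once. No tree approximation, martingale, differential equation or
continuous-time process is needed. The proof covers Poisson learners with
multiple classes of skills and texts, under two consistency conditions, neither
of which can be dropped. It also determines the outcome of training run to
completion, whenever the ratio of texts to skills is not a threshold.
\end{abstract}

\begin{IEEEkeywords}
Emergence of capabilities, density evolution, Poisson learners, peeling
decoders, random bipartite graphs
\end{IEEEkeywords}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
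%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Some capabilities of large language models appear abruptly as the scale of
training grows \cite{wei}. To study this phenomenon, Arora and Goyal
\cite{arora} represented a language by a random bipartite graph that joins each
text to the skills it requires. In \cite{lch}, Liao, Chang and Hong added a
training process: a text with few unfamiliar skills teaches them, and this makes
other texts easier. The same process was later used in \cite{nayak} to study
compute-optimal scaling.

The main result of \cite{lch} is a scaling law. Suppose that there are $R$ texts
per skill and that a text has a Poisson number of skills with mean $c$. Let
$\Ps(\rho)$ be the probability that a novel skill is learned from a text whose
number of novel skills is Poisson with mean $\rho$. Then training follows the
\emph{density evolution} recursion
\begin{equation}\label{eq:de}
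p^{(i+1)}=1-\Ps(cq^{(i)}),\quad q^{(i+1)}=\ee^{-cR(1-p^{(i+1)})},
\end{equation}
from $q^{(0)}=1$. With $p=\lim_i p^{(i)}$, the fraction of learned skills and
the testing error are
\begin{equation}\label{eq:law}
\zeta=1-\ee^{-cR(1-p)},\qquad \epsilon=1-\ee^{-c(1-\zeta)}.
\end{equation}
Skills emerge at the values of $R$ where $\zeta$ jumps.

In \cite{lch}, the recursion is computed on a tree, as in \cite{andor}, and the
reader is referred to \cite{ru} for the concentration theorem that a rigorous
proof requires. That route needs a comparison of neighborhoods with trees, a
recursion on the tree, and a martingale inequality. It treats a fixed number of
iterations. Training until nothing more can be learned takes the two limits in
the opposite order, which is a separate question \cite{korada}.

The final state of such a process is classically found from differential
equations \cite{lmss}. In \cite{dn}, Darling and Norris used a fluid limit to
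find it for Poisson random hypergraphs. Their theorem is essentially
\eqref{eq:law} for the 1-skill learner with a Poisson number of texts, and it
was applied to LT codes in \cite{maneva}. The simplest general arguments we know
are those for cores of random graphs by Janson and Luczak \cite{jl} and by Kim
\cite{kim}. In \cite{jl}, deletion is embedded in continuous time, and uniform
limit theorems are proved for two kinds of death processes and then compared. In
\cite{kim}, the graph is generated by a cut-off line that sweeps over
independently marked half-edges. These arguments are aimed at the final state
and do not follow the parallel iterations in \eqref{eq:de}.

Our proof is closest to \cite{jl} and \cite{kim}. From them we take the idea of
giving the edges independent lifetimes and letting an edge that was removed on
purpose live out its lifetime. The pivots below play the part of the red balls
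in \cite{jl}. Processing one node at a time in order to reach independent
variables is an older device \cite{scalia}; see also \cite{jltv}. What we add is
the following.

\begin{itemize}
\item[(i)] \textbf{Independence by Counting:} We read the lifetimes off the
order in which the skills are learned. Their independence follows from the
cancellation of one falling factorial.

\item[(ii)] \textbf{An Exact Equation for Each Iteration:} The numbers $U_i$ of
novel skills satisfy $W(U_i,U_{i+1})=V(U_{i+1})$ on every graph, with or without
cycles. For fixed $a$ and $b$, both $W(a,b)$ and $V(b)$ are sums of independent
random variables.

\item[(iii)] \textbf{One Estimate for Both Orders of Limits:} A Chernoff bound
for these sums gives \eqref{eq:de} for all iterations simultaneously. It
replaces both the tree analysis and the separate analysis of the final state,
for one class of skills or several.
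\end{itemize}

Sections~\ref{sec:lang} and~\ref{sec:learners} describe the graph and the
learners. Section~\ref{sec:proof} contains the proof.
Section~\ref{sec:emerge} locates the threshold of the 1-skill learner and shows
why the conditions on a learner are needed. Section~\ref{sec:multi} treats
multiple classes, and Section~\ref{sec:con} concludes. We do not revisit the
applications of \eqref{eq:law} in \cite{lch} to skill association, fine-tuning
and compression.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Semantic Languages}\label{sec:lang}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We use the sampled semantic language of \cite{lch}. It has a set $\calS$ of $n$
skills and a set $\calD$ of $Rn$ training texts, with $R>0$. Each text $t$ has a
set $E_t$ of edges, and $E$ is the disjoint union of these sets. The graph is
random in the following way.

\begin{itemize}
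\item[(A1)] (Poisson degrees) The numbers $|E_t|$ are independent and Poisson
with mean $c>0$.
\item[(A2)] (Uniform connection) The skill ends of the edges are independent and
uniform on $\calS$.
\end{itemize}

Parallel edges are allowed and are counted separately. By Poisson splitting, the
degrees of the skills are independent and Poisson with mean $cR$. In particular,
the number $I$ of skills with no edge is binomial with parameters $n$ and
$\ee^{-cR}$.

A skill is \emph{novel} until it is learned, and an edge is novel if its skill
is. The \emph{testing error} is the probability that a fresh text, drawn
according to (A1) and (A2), has a novel edge. If a fraction $x$ of the skills is
novel, the testing error is therefore $1-\ee^{-cx}$. We write
$[n]=\{1,\ldots,n\}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Abstract Learners}\label{sec:learners}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

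We describe a learner by what it fails to learn. For each text $t$ there is a
\emph{rule} $\kappa_t$ that maps each $X\subseteq E_t$ to a subset
$\kappa_t(X)\subseteq X$. When $X$ is the set of novel edges of $t$, the text
\emph{teaches} the edges in $X\setminus\kappa_t(X)$. For $X\subseteq E$, put
$\kappa(X)=\bigcup_t\kappa_t(X\cap E_t)$.

Training is the Successive Cancellation of Novel Skills (SCNS) of \cite{lch}.
Let $Y_i$ be the set of novel edges after $i$ iterations, with $Y_0=E$. In
iteration $i+1$, the skills of the edges in $Y_i\setminus\kappa(Y_i)$ are
learned, and all the edges of these skills are removed. Thus
$Y_{i+1}\subseteq\kappa(Y_i)$. Let $U_i$ be the number of novel skills after $i$
iterations, let $Q^{(i)}=U_i/n$, and let $Q^{(\infty)}$ be the final value of
$Q^{(i)}$.

\subsection{$D$-Skill Learner}

The $D$-skill learner has $\kappa_t(X)=\emptyset$ if $|X|\le D$, and
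$\kappa_t(X)=X$ otherwise. The basic example in \cite{lch} is $D=1$. These rules
have two properties.

\begin{itemize}
\item[(L1)] (Monotonicity) If $X\subseteq Y$, then
$\kappa_t(X)\subseteq\kappa_t(Y)$.
\item[(L2)] (Closure) $\kappa_t(\kappa_t(X))=\kappa_t(X)$.
\end{itemize}

The first says that knowing more does no harm. The second says that reading a
text twice in a row teaches no more than reading it once. They are set versions
of the monotone failure functions and their closures in \cite{aloha}. Both
properties pass to $\kappa$, and together they give
\begin{equation}\label{eq:sandwich}
\kappa(X)\subseteq Y\subseteq X\ \Longrightarrow\ \kappa(Y)=\kappa(X).
\end{equation}

\subsection{Poisson Learner}

In \cite{lch}, a Poisson learner is specified only by the function $\Ps$. This
does not determine a training process, so we make the definition explicit. We
show in Section~\ref{sec:need} that the scaling law is false in general if
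either (L1) or (L2) is omitted.

\begin{definition}\label{def:poisson}
(\textbf{Poisson Learner}) A Poisson learner has rules, possibly random, that
satisfy (L1) and (L2). The pairs $(E_t,\kappa_t)$ are independent, with a common
law that does not depend on $n$. They are drawn once, and (A2) holds
conditionally on them. For $0\le x\le1$, let $X$ retain each edge of $E_t$
independently with probability $x$. The \emph{success probability} is
\begin{equation}\label{eq:psuc}
\Ps(cx)=\frac1c\,\ex\sum_{e\in E_t}
\mathbf 1\{e\notin\kappa_t(X\cup\{e\})\}.
\end{equation}
\end{definition}

Here $|X|$ is Poisson with mean $cx$. The set $X\cup\{e\}$ does not depend on
whether $e$ is retained, so
\begin{equation}\label{eq:through}
\ex|X\setminus\kappa_t(X)|=cx\,\Ps(cx).
\end{equation}
This is the throughput formula of \cite{lch}, and hence $\Ps$ has the same
meaning as there. For the $D$-skill learner,
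$\Ps(\rho)=\ee^{-\rho}\sum_{h<D}\rho^h/h!$.

The right side of \eqref{eq:psuc} lies in $[0,1]$. It is nonincreasing in $x$ by
(L1), and continuous by dominated convergence. Consequently,
\[
f(x)=\exp\bigl(-cR\,\Ps(cx)\bigr)
\]
is a continuous nondecreasing map from $[0,1]$ to $(0,1]$. The recursion
\eqref{eq:de} reads $q^{(i+1)}=f(q^{(i)})$, so $q^{(i)}$ decreases to the
largest fixed point $q^*=q^*(R)$ of $f$. In this notation, \eqref{eq:law} is
$\zeta=1-q^*$ and $\epsilon=1-\ee^{-cq^*}$. The function $q^*(R)$ is
nonincreasing. We call its discontinuities, of which there are at most countably
many, the \emph{thresholds}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Density Evolution by Counting}\label{sec:proof}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In this section, we prove the scaling law for every Poisson learner. Each
subsection ends with the statement that it proves.

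\subsection{Renumbering the Skills}\label{sec:rank}

Condition on the pairs $(E_t,\kappa_t)$, and fix orders on $E$ and on $\calS$.
We carry out each iteration one skill at a time. At its start, list the edges in
$Y\setminus\kappa(Y)$, where $Y$ is the set of edges present, and stop if there
are none. As long as a listed edge is present, call the first such edge the
\emph{pivot} and remove the \emph{block} of all the edges of its skill. This has
the same effect as the parallel iteration. Note that the next pivot, or the
decision to stop, is determined by the blocks removed so far.

Number the skills $n,n-1,\ldots$ as they are learned, and let $e_\ell$ be the
pivot of skill number $\ell$. If $u$ skills are never learned, number them
$1,\ldots,u$ in their fixed order. Take random variables $\xi_1,\ldots,\xi_n$,
independent of each other and of everything else, with $\xi_\ell$ uniform on
$[\ell]$. Define the \emph{rank} of an edge $e$ of skill number $\ell$ by
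\[
r(e)=\begin{cases}
\xi_\ell & \text{if $e$ is the pivot $e_\ell$},\\
\ell & \text{otherwise.}
\end{cases}
\]
The numbering is biased, since a learned skill is sure to have an edge. We show
that redrawing the number on that edge removes the bias exactly.

Fix $z\in[n]^E$. Make a trial run of the procedure without any skills, in which
the block $B_\ell$ removed at step $\ell=n,n-1,\ldots$ consists of the current
pivot $e'_\ell$ and all the present edges with $z(e)=\ell$. Every edge that
survives step $\ell$ has $z(e)<\ell$. The run thus ends after $n-u$ steps for
some $u\ge0$, and its leftover edges have $z(e)\le u$. Consider the following
two events.
\begin{itemize}
\item[(a)] There are distinct skills $s_n,\ldots,s_{u+1}$ such that all the
edges of $B_\ell$ end at $s_\ell$, and each leftover edge $e$ ends at the
$z(e)$-th of the other $u$ skills.
\item[(b)] $\xi_\ell=z(e'_\ell)$ for $u<\ell\le n$.
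\end{itemize}
Under (a), the edge set of $s_\ell$ is exactly $B_\ell$. By induction on the
steps, the actual training then has the same pivots and blocks as the trial run.
Hence (a) and (b) together imply $r=z$.

The blocks are nonempty, so (a) holds for exactly $n(n-1)\cdots(u+1)$ of the
$n^{|E|}$ equally likely choices of skill ends. Event (b) is independent of (a).
Since $z(e'_\ell)\le\ell$, it has probability $1/(n(n-1)\cdots(u+1))$. Therefore
$\pr(r=z)\ge n^{-|E|}$. As there are $n^{|E|}$ values of $z$, equality holds for
all of them.

\begin{proposition}\label{prop:rank}
Given the pairs $(E_t,\kappa_t)$, the ranks of the edges are independent and
uniform on $[n]$.
\end{proposition}

\subsection{An Exact Equation for Each Iteration}\label{sec:exact}

Let $X_a=\{e:r(e)\le a\}$. For integers $0\le b\le a\le n$, define
\begin{align*}
W(a,b)&=|X_b\setminus\kappa(X_a)|,\\
V(b)&=|\{\ell:b<\ell\le n,\ \xi_\ell\le b\}|.
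\end{align*}
The skills that are novel after $i$ iterations have the numbers $1,\ldots,U_i$.
By the definition of the ranks, we have the disjoint union
\begin{equation}\label{eq:split}
X_{U_i}=Y_i\sqcup\{e_\ell:\ell>U_i,\ \xi_\ell\le U_i\}.
\end{equation}
That is, $X_{U_i}$ consists of the novel edges and of $V(U_i)$ pivots that have
already been used. We claim that these pivots make no difference to the learner:
\begin{equation}\label{eq:same}
\kappa(X_{U_i})=\kappa(Y_i).
\end{equation}

For $i=0$, we have $X_n=Y_0=E$. Suppose that \eqref{eq:same} holds up to $i$. A
pivot used in iteration $h+1\le i+1$ lies outside
$\kappa(Y_h)=\kappa(X_{U_h})$, and hence outside $\kappa(X_{U_i})$ by (L1). On
the other hand, $Y_{i+1}\subseteq\kappa(Y_i)=\kappa(X_{U_i})$. So
\eqref{eq:split} for $i+1$ gives
\begin{equation}\label{eq:cap}
X_{U_{i+1}}\cap\kappa(X_{U_i})=Y_{i+1}.
\end{equation}
By (L1), the left side contains $\kappa(X_{U_{i+1}})$. Thus
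$\kappa(X_{U_{i+1}})\subseteq Y_{i+1}\subseteq X_{U_{i+1}}$, and
\eqref{eq:sandwich} completes the induction.

By \eqref{eq:cap}, $W(U_i,U_{i+1})$ is the size of
$X_{U_{i+1}}\setminus Y_{i+1}$, which we can read off from \eqref{eq:split}.

\begin{proposition}\label{prop:exact}
For every outcome and every $i\ge0$,
\[
W(U_i,U_{i+1})=V(U_{i+1}).
\]
\end{proposition}

\subsection{Comparing the Means}\label{sec:means}

Fix $1\le b\le a\le n$. By Proposition~\ref{prop:rank}, the texts make
independent contributions to $W(a,b)$, and $X_a$ retains each edge independently
with probability $a/n$. Given $X_a$ and the rules, each edge of $X_a$ lies in
$X_b$ with probability $b/a$. It follows from \eqref{eq:through} that
\begin{equation}\label{eq:meanW}
\ex W(a,b)=b\,cR\,\Ps(ca/n)=-b\ln f(a/n).
\end{equation}
Also, $V(b)$ is a sum of independent indicators with total mean
$\sum_{\ell=b+1}^n b/\ell$. Comparison with an integral gives
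\begin{equation}\label{eq:meanV}
|\ex V(b)+b\ln(b/n)|\le1.
\end{equation}
Equating the two means thus amounts to $b/n=f(a/n)$, which is density evolution.
It remains to bound the deviations from the means.

Let $S$ be one of the at most $3n^2$ variables $W(a,b)$, $V(b)$ and $I$. It is a
sum of independent terms $Z\ge0$: either $Rn$ terms bounded by the degrees
$|E_t|$, or at most $n$ indicators. In both cases $\sum\ex\,\ee^Z\le An$, where
$A=3+R\ee^{2c}$. For $|\theta|\le1$, the power series gives
$\ee^{\theta Z}\le1+\theta Z+\theta^2\ee^Z$, and so
$\ex\,\ee^{\theta(S-\ex S)}\le\ee^{A\theta^2n}$. For $0<\delta\le1$, Markov's
inequality with $\theta=\pm\delta/(2A)$ and the union bound show that
\begin{equation}\label{eq:good}
|S-\ex S|\le\delta n\quad\text{for all these $S$},
\end{equation}
except with probability at most $6n^2\ee^{-\delta^2n/(4A)}$. No independence
between different sums is used.

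Given $0<\eta\le1$, take $\delta=\eta\ee^{-cR}/6$. We may assume
$\delta n\ge1$, since otherwise the probability bound exceeds $1$. Suppose that
\eqref{eq:good} holds. A skill with no edge is never learned, so
$U_i\ge I\ge n\ee^{-cR}/2$ for all $i$. As \eqref{eq:good} covers all pairs
$(a,b)$, it covers $(U_i,U_{i+1})$. Proposition~\ref{prop:exact},
\eqref{eq:meanW} and \eqref{eq:meanV} now give
\[
\bigl|\ln Q^{(i+1)}-\ln f(Q^{(i)})\bigr|
\le\frac{2\delta n+1}{U_{i+1}}\le\eta .
\]
Since $|x-y|\le|\ln x-\ln y|$ on $(0,1]$, we have the following bound.

\begin{proposition}\label{prop:uniform}
Let $\Delta=\sup_{i\ge0}|Q^{(i+1)}-f(Q^{(i)})|$ and
$\gamma=\ee^{-2cR}/(144A)$. For all $n$ and all $0<\eta\le1$,
\[
\pr(\Delta>\eta)\le6n^2\ee^{-\gamma\eta^2n}.
\]
\end{proposition}

\subsection{The Scaling Law}\label{sec:law}

Now let $n\to\infty$ with $|\calD|/n\to R>0$. Replacing $|\calD|/n$ by its limit
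changes $f$ by $o(1)$ uniformly, so $\Delta\to0$ in probability. By induction
and the continuity of $f$, we get $Q^{(i)}\to q^{(i)}$ in probability for each
fixed $i$.

Consider next the end of training. Since $Q^{(\infty)}\le Q^{(i)}$ and
$q^{(i)}\downarrow q^*(R)$, we have
\begin{equation}\label{eq:upper}
\pr\bigl(Q^{(\infty)}\le q^*(R)+\eta\bigr)\to1\quad\text{for all }\eta>0.
\end{equation}
For a lower bound, take $R'>R$ and $y=q^*(R')$. Then $f(y)=y^{R/R'}$. If $y<1$,
then $f(y)>y$, and $\Delta\le f(y)-y$ with probability tending to $1$. On that
event,
\begin{equation}\label{eq:barrier}
Q^{(i)}\ge y\ \Longrightarrow\ Q^{(i+1)}\ge f(y)-\Delta\ge y,
\end{equation}
so $Q^{(\infty)}\ge y$. If $y=1$, then $\Ps(c)=0$. Almost surely nothing is
learned, and again $Q^{(\infty)}\ge y$. When $R$ is not a threshold, $y$ tends
to $q^*(R)$ as $R'\downarrow R$. Recalling the formula for the testing error in
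Section~\ref{sec:lang}, we have proved the main theorem.

\begin{theorem}\label{thm:main}
(\textbf{Scaling Law}) Train a Poisson learner by SCNS under (A1) and (A2), and
let $n\to\infty$ with $|\calD|/n\to R>0$.
\begin{itemize}
\item[(i)] For every $R$ and $i$, the fraction of learned skills and the testing
error after $i$ iterations converge in probability to $1-q^{(i)}$ and
$1-\ee^{-cq^{(i)}}$, with $q^{(i)}$ given by \eqref{eq:de}. As $i\to\infty$,
these limits tend to $\zeta$ and $\epsilon$ in \eqref{eq:law}.
\item[(ii)] If $R$ is not a threshold and training is run to completion on each
graph, then the fraction of learned skills and the testing error converge in
probability to $\zeta$ and $\epsilon$.
\end{itemize}
\end{theorem}

The quantities are bounded, so their expectations converge too. Part (i) takes
the limits in the order used in \cite{lch}, and part (ii) takes them in the
opposite order. The exception in (ii) is to be expected: in the model of
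\cite[Theorem~2.2]{dn}, the limit at a critical parameter value is random.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Emergence and the Scope of the Scaling Law}\label{sec:emerge}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{The Threshold of the 1-Skill Learner}

For the 1-skill learner, $\Ps(\rho)=\ee^{-\rho}$, and $q^*(R)$ is the largest
solution in $(0,1)$ of
\[
R=g(x):=\ee^{cx}\ln(1/x)/c .
\]
We have $g(0+)=\infty$ and $g(1)=0$, and $g'(x)$ has the sign of
$cx\ln(1/x)-1$. The function $x\ln(1/x)$ is strictly concave with maximum
$1/\ee$. For $c\le\ee$, therefore, $g$ is strictly decreasing and there is no
threshold.

For $c>\ee$, let $x_1<x_2$ be the roots of $cx\ln(1/x)=1$. Then $g$ increases on
$(x_1,x_2)$ and decreases elsewhere. There is exactly one threshold, $R=g(x_2)$,
where $q^*$ drops from $x_2$ to a value below $x_1$. For $c=3,4,5$, the
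thresholds are about $1.04$, $1.47$ and $2.46$. They agree with the values $1$,
$1.5$ and $2.5$ found numerically in \cite{lch}.

\subsection{Why the Two Conditions Are Needed}\label{sec:need}

Consider a learner that learns all the novel edges of a text when there are
exactly two, and nothing otherwise. It satisfies (L2) but not (L1), and
$\Ps(\rho)=\rho\ee^{-\rho}$. For $c\le1$, this function is strictly increasing
on $[0,c]$, so \eqref{eq:de} gives $q^{(2)}>q^{(1)}$. The recursion cannot
describe training, in which $Q^{(2)}\le Q^{(1)}$.

Without (L2), the formula for the final state fails for \emph{every} monotone
learner that can get started. To see this, suppose that (L1) holds, that
$\Ps(c)>0$, and that (L2) fails with positive probability. Let $\bar\kappa_t$ be
obtained by applying $\kappa_t$ until nothing changes. It satisfies (L1) and
(L2), and it has the same fixed sets as $\kappa_t$. Under (L1), training ends at
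the largest set of skills whose edge set is fixed by $\kappa$: it ends at such a
set, and by induction it never removes an edge of one. Hence the two learners
have the same $Q^{(\infty)}$.

Write $\bar f$ and $\bar q^*$ for the map and the fixed point of the new
learner. We have $\bar f\le f$. The inequality is strict on $(0,1)$ by
\eqref{eq:through}, because there every subset of $E_t$ is retained with
positive probability. As $0<\bar q^*\le q^*\le f(1)<1$, it follows that
$\bar q^*<f(\bar q^*)\le q^*$. By \eqref{eq:upper} for the new learner,
$Q^{(\infty)}$ does not converge to $q^*$. For such a learner, the final state
is found by applying Theorem~\ref{thm:main}(ii) to $\bar\kappa$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Multiple Classes of Skills and Texts}\label{sec:multi}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{The Ensemble and the Learners}

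As in \cite{lch}, which follows the framework of \cite{stability}, let there be
$n_k=\beta_kn$ skills of class $k\in[K]$ and $\alpha_jRn$ texts of class
$j\in[J]$, where the proportions $\alpha_j$ and $\beta_k$ are positive. A class
$j$ text has a Poisson number of class $k$ edges with mean $c_{k,j}$,
independently over texts and classes. The texts, with their rules, are
independent and have a fixed law in each class. The rules satisfy (L1) and (L2)
and may depend on the classes of the edges. Given all this, each class $k$ edge
ends at an independent uniform skill of class $k$.

The deterministic examples in \cite{lch} are all covered. Each of them learns
every novel edge when the vector of class counts lies in a given downward closed
set, and nothing otherwise. Such a rule satisfies (L1) and (L2). For the
near-far learner, the set is $\{0,1\}^2$.

For $x\in[0,1]^K$, let $X$ retain each class $k$ edge of a class $j$ text $t$
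independently with probability $x_k$. Define
\[
P_{k,j}(x)=\frac1{c_{k,j}}\,\ex\!\!\sum_{e\in E_t\text{ of class }k}\!\!
\mathbf 1\{e\notin\kappa_t(X\cup\{e\})\},
\]
with $P_{k,j}=0$ if $c_{k,j}=0$. In the notation of \cite{lch}, this is
$P_{{\rm suc},k}(x_1c_{1,j},\ldots,x_Kc_{K,j})$. Put
$d_{k,j}=c_{k,j}\alpha_jR/\beta_k$, $d_k=\sum_jd_{k,j}$, and
\begin{equation}\label{eq:fk}
f_k(x)=\exp\Bigl(-\sum_{j=1}^Jd_{k,j}P_{k,j}(x)\Bigr).
\end{equation}
The coupled recursion of \cite{lch} is $q^{(i+1)}=f(q^{(i)})$ with
$q^{(0)}=(1,\ldots,1)$. As before, $f=(f_1,\ldots,f_K)$ is continuous and
nondecreasing in the coordinatewise order. So $q^{(i)}$ decreases to the largest
fixed point $q^*(R)$, and the thresholds are again the discontinuities of
$q^*(R)$. Let $U_{i,k}$ be the number of novel class $k$ skills after $i$
iterations, and let $Q^{(i)}_k=U_{i,k}/n_k$.

\subsection{Density Evolution}

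We go through the four steps of Section~\ref{sec:proof}.

\noindent(i) \emph{Ranks.} Number the skills of each class separately, from
$n_k$ downward. The pivot of the class $k$ skill with number $\ell$ gets an
independent rank $\xi_{k,\ell}$, uniform on $[\ell]$. The trial run keeps one
counter for each class. When the pivot has class $k$ and that counter is $\ell$,
remove the pivot and the present class $k$ edges with $z(e)=\ell$, and decrease
the counter. If the counters end at $u_1,\ldots,u_K$, then event (a) holds for
$\prod_kn_k!/u_k!$ choices of skill ends, and the probability of (b) is the
reciprocal of this number. Thus, given the texts and rules, the ranks are
independent, and those of class $k$ are uniform on $[n_k]$.

\noindent(ii) \emph{The exact equation.} For a vector $a$, let $X_a$ consist of
the class $k$ edges of rank at most $a_k$, for all $k$. For $b\le a_k$, let
$W_k(a,b)$ count the class $k$ edges of rank at most $b$ outside $\kappa(X_a)$.
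Let $V_k(b)$ count the $\ell>b$ with $\xi_{k,\ell}\le b$. With
$U_i=(U_{i,1},\ldots,U_{i,K})$, the set $X_{U_i}$ again consists of $Y_i$ and of
used pivots, $V_k(U_{i,k})$ of which have class $k$. The proof of \eqref{eq:cap}
is unchanged, and counting the class $k$ edges gives
\[
W_k(U_i,U_{i+1,k})=V_k(U_{i+1,k}).
\]

\noindent(iii) \emph{The means.} For $x=(a_1/n_1,\ldots,a_K/n_K)$,
\[
\ex W_k(a,b)=\sum_j\alpha_jRn\,c_{k,j}\frac{b}{n_k}P_{k,j}(x)
=-b\ln f_k(x),
\]
and $\ex V_k(b)$ is within $1$ of $-b\ln(b/n_k)$. The number of class $k$ skills
with no edge is binomial with mean $n_k\ee^{-d_k}$. With positive arguments,
there are at most $3Kn^{K+1}$ sums in all. The estimates of
Section~\ref{sec:means} apply with
\[
A=3+R\,\ee^{2\max_j\sum_kc_{k,j}},\qquad
\delta=\frac\eta6\min_k\beta_k\ee^{-d_k}.
\]
For $\Delta=\sup_{i,k}|Q_k^{(i+1)}-f_k(Q^{(i)})|$, they give
\[
\pr(\Delta>\eta)\le6Kn^{K+1}\ee^{-\delta^2n/(4A)}.
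\]

\noindent(iv) \emph{The limits.} Convergence for fixed $i$ and the upper bound
\eqref{eq:upper} follow as before. For $R'>R$ and $y=q^*(R')$, we have
$f_k(y)=y_k^{R/R'}$. So \eqref{eq:barrier} applies to every coordinate outside
$H=\{k:y_k=1\}$.

For $k\in H$, we have $P_{k,j}(y)=0$ for all $j$. Retaining edges with the
probabilities $y$ gives positive probability to every subset of $E_t$ that
contains all its edges with classes in $H$. Almost surely, then, no text teaches
such an edge while all such edges are novel. By induction, no skill with class
in $H$ is ever learned. Hence $Q^{(\infty)}\ge y$ in all coordinates with
probability tending to $1$, and we let $R'\downarrow R$.

\begin{theorem}\label{thm:multi}
Let $n\to\infty$, with the ratio of texts to skills and the class proportions
converging to positive limits $R$, $\alpha_j$ and $\beta_k$. Then
$Q^{(i)}\to q^{(i)}$ in probability for every $i$, where
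$q^{(i+1)}=f(q^{(i)})$ and $f$ is given by \eqref{eq:fk}. If $R$ is not a
threshold, then $Q^{(\infty)}\to q^*(R)$ in probability.
\end{theorem}

The testing error for a class $j$ text is $1-\exp(-\sum_kc_{k,j}Q^{(i)}_k)$, and
it converges accordingly.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Future Directions}\label{sec:con}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We proved the scaling law of \cite{lch} from a count, an identity between sets
of edges, and a Chernoff bound. The dependence created by training is carried by
one edge per learned skill, and redrawing the numbers on those edges restores
the original random graph. Two questions are left for further work.

\begin{itemize}
\item[(i)] Behavior at a threshold: Proposition~\ref{prop:exact} remains exact
there. The joint fluctuations of $W$ and $V$ might give an analogue of the
random limit in \cite{dn} for general learners.

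\item[(ii)] Association of skills: The analysis of the giant component in
\cite{lch} assumes that skills are learned independently. It would be
interesting to know whether the ranks can be used to remove that assumption.
\end{itemize}

\end{document}
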